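# Narrow Spatial Kernels Recover One $d$-th of a Reversible Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak-form regression on a fixed set of spatial kernels estimates the drift of an ergodic stochastic differential equation consistently. We determine what it estimates when the bandwidth $h$ and the time step $\Delta$ shrink while the horizon $T$ grows, at arbitrary relative rates. In one dimension it remains consistent. In dimension $d\ge2$, with isotropic noise and narrow radial kernels, it recovers exactly $1/d$ of the reversible part of the drift and $1-1/d$ of the irreversible part. For additive noise, a sum rule shows that no kernel shape removes the bias. For Gaussian kernels and additive noise we find the exact condition for consistency, which for $d\ge3$ is $Th^{d-2}+\Delta/h^2\to\infty$. A causal rearrangement of the same kernel sums attains the rate $T^{-1/2}$ in every regime.

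## 1. Introduction

### 1.1 The Question and Why It Matters

Consider an ergodic diffusion in $\mathbb R^d$,
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad a=\sigma\sigma^\top. \tag{1}$$
Eshwar and Honnavar [1] identify $b$ by summing increments against kernels placed on a grid in state space, and regressing these sums on the corresponding sums of library functions. They show that windows in time produce a persistent endogeneity bias, whereas a fixed family of spatial kernels is consistent. They treat the bandwidth as a compromise between resolution and variance, and propose extending the method beyond $d=1$.

We ask how narrow the kernels may be, and what the regression learns when they are too narrow. The estimate turns out to concentrate on a different dynamical system, which can be written down explicitly. This does not happen in one dimension, so scalar benchmarks cannot reveal it.

### 1.2 The Self-Pairing Problem in Kernel Regression

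The normal equations are double sums over pairs of observations lying in the same kernel. Put
$$\rho_h=\begin{cases}1,&d=1,\\ \log(1/h),&d=2,\\ h^{2-d},&d\ge3.\end{cases}$$
There are three kinds of pairs. Pairs from separate visits to the kernel have relative weight $T$. An observation paired with itself has weight $\Delta h^{-d}$. Distinct observations from the same visit have weight $\rho_h$.

Only the third kind is endogenous: a noise increment helps determine whether the path stays in the kernel, and so how often that increment is counted. Theorem 2 makes this description precise.

### 1.3 Our Results and What Sets Them Apart

Write $b=u+v$, where $u$ is the reversible part of the drift and $v$ is the current velocity (Section 2.2).

**Theorem 1 (Narrow kernels, informal).** *Let $T\to\infty$ and $h,\Delta\to0$.*

1. *If $\rho_h\ll T+\Delta h^{-d}$, the kernel regression is consistent. For Gaussian kernels, additive noise and a library containing the coordinates, this condition is also necessary.*
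2. *If $\rho_h\gg T+\Delta h^{-d}$ and the noise and kernels are isotropic, the regression fits the vector field*
$$b_\infty=\frac1d\,u+\Bigl(1-\frac1d\Bigr)v. \tag{2}$$
3. *Pairing each increment only with the present and earlier states gives a $\sqrt T$-consistent estimator in all cases.*

In the plane, (2) is half the drift for every system. For a gradient system with additive noise, the fitted model has stationary density proportional to $\pi^{1/d}$ instead of $\pi$, as if its temperature were $d$ times too high.

The factor comes from a projection. A narrow kernel is a superposition of fast plane waves. Each wave retains the component of $u$ along its wave vector and the components of $v$ across it. Averaging over directions gives (2).

### 1.4 Relation to Existing Work

*Spatial weak forms.* The estimator and its theory for fixed kernels are due to [1], building on martingale estimating functions [4]. Gullipalli and Eshwar [2] develop a planar version with a data-dependent smoother and assess it numerically. The joint limit studied here is not covered by their fixed-kernel arguments.

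*Temporal weak forms.* Ruzayqat, Bortz and Dukić [3] show that time-window least squares erases the drift of every reversible diffusion. They restore consistency by using earlier windows as instruments. Section 4 applies the same principle to spatial kernels. What is new there is a rate that is uniform in the bandwidth.

*Kernel minimum distance and many instruments.* Bias from a growing number of moment conditions is well known in econometrics [5]. Our criterion is a kernel minimum-distance criterion of the kind studied for independent data in [6, 7]. For such data, Lavergne and Patilea [6] obtain parametric rates uniformly in the bandwidth. For finely sampled diffusions this uniformity fails, and the bias comes from off-diagonal pairs.

*Occupation measures.* The scale $\rho_h$ is that of the Brownian Green function. Up to logarithms, it appears in variance bounds for invariant-density estimation [8]. We have not found the limit (2), or the sum rule in Theorem 3, in earlier work.

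## 2. Background and Setup

### 2.1 The Kernel Regression

Fix a real Schwartz function $K$ with $\int K=1$, and a full-rank lattice $\Lambda\subset\mathbb R^d$ of covolume $|\Lambda|$. The test functions are $K_j(x)=K(x/h-j)$ for $j\in\Lambda$. Their centres are equally spaced, with a fixed ratio of spacing to bandwidth.

Given a library $f=(f_1,\dots,f_k)^\top$ and data $X_0,\dots,X_N$, with $T=N\Delta$, set
$$A_j=\Delta\sum_{n<N}K_j(X_n)f(X_n),\qquad B_j=\sum_{n<N}K_j(X_n)(X_{n+1}-X_n).$$
The least-squares drift is $\hat b=\hat c^\top f$, where
$$\hat c=G^{-1}Y,\qquad G=\frac{|\Lambda|}{h^dT}\sum_jA_jA_j^\top,\qquad Y=\frac{|\Lambda|}{h^dT}\sum_jA_jB_j^\top.$$
The diffusion estimator replaces the increment in $B_j$ by its outer square. Stacking $R$ independent, identically distributed trajectories, as in [1], amounts to averaging $G$ and $Y$ over them.

### 2.2 The Two Parts of the Drift

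Throughout, $\pi$ denotes the invariant density. Nelson's osmotic and current velocities [9] are
$$u=\frac{\nabla\cdot(a\pi)}{2\pi},\qquad v=b-u.$$
Stationarity gives $\nabla\cdot(\pi v)=0$. The diffusion is reversible when $v=0$.

## 3. Theoretical Framework

### 3.1 Standing Assumptions

**A1. (Regularity.)** The functions $b,\sigma,f$ are smooth. They and all their derivatives have polynomial growth. We have $a\ge\lambda I$ for some $\lambda>0$, and $f_1,\dots,f_k$ are linearly independent.

**A2. (Invariant law.)** Equation (1) is non-explosive and has a unique invariant probability measure. Its density $\pi$ is smooth and positive, and $|x|^m(\pi+|\nabla\pi|)$ is integrable for every $m\ge0$.

**A3. (Data.)** The observations satisfy
$$X_{n+1}=X_n+\Delta\,b_\Delta(X_n)+\sqrt\Delta\,\sigma(X_n)\zeta_n,$$
where the $\zeta_n$ are independent standard Gaussian vectors, independent of $X_0$. For every $m$, $\sup_{\Delta,n}\mathbb E|X_n|^m<\infty$. The drifts $b_\Delta$ obey the growth bounds of A1 uniformly in $\Delta$, and $b_\Delta\to b$ pointwise.

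The choice $b_\Delta=b$ is the Euler–Maruyama model of [1]. For small $\Delta$ it covers every stable linear system with nondegenerate additive noise. Allowing $b_\Delta\ne b$ admits tamed schemes, such as $x_i-x_i^3/(1+\Delta x_i^2)$ for a double well in each coordinate. No mixing rate or stationary start is required.

All limits are along an arbitrary sequence with $T\to\infty$, $h\to0$ and $\Delta\to0$. The number $R\ge1$ of stacked trajectories may vary freely along it. We write
$$S=T+\Delta h^{-d}+\rho_h.$$

### 3.2 The Normal Equations at Every Bandwidth

Let $\widehat K$ be the unitary Fourier transform of $K$. For a function $\phi(x,\xi)$ put
$$[\phi](x)=\int_{|\xi|\ge1}w(\xi)\,\phi(x,\xi)\,d\xi,\qquad w(\xi)=|\widehat K(h\xi)|^2.$$
Define
$$s=\tfrac12\Delta\,\xi\cdot a(x)\xi,\qquad \gamma=\frac{\Delta}{1-e^{-s}},\qquad \Gamma=\gamma e^{-s}\,a\xi\xi^\top,$$
and
$$\delta=[\Delta],\qquad \alpha=[2\gamma e^{-s}],\qquad H=[\gamma\Gamma],\qquad \beta_i=\Bigl[\gamma\sum_{j,l}a_{lj}\,\partial_{x_j}(\Gamma-e^{-s}I)_{il}\Bigr].$$
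The vector $\beta$ vanishes for additive noise.

**Theorem 2 (Deterministic equivalent).** *Under A1–A3,*
$$G=\int ff^\top(T\pi+\delta+\alpha)\,\pi\,dx+o(S),$$
$$Y=\int f\,\bigl\{(T\pi+\delta+\alpha)b-\alpha u+H(u-v)+\beta\bigr\}^\top\pi\,dx+o(S),$$
*with errors measured in $L^1(\mathbb P)$. The functions $\alpha,H,\beta$ are bounded by $\rho_h$ times a fixed polynomial in $|x|$. There are constants $0<c<C$ such that, with probability tending to one, all eigenvalues of $G$ lie in $[cS,CS]$.*

The weights $T\pi$, $\delta$ and $\alpha$ correspond to the three kinds of pairs in Section 1.2. The theorem includes the crossovers at which they are comparable. Its proof is in Appendix A. The remaining results are proved in Appendix B.

### 3.3 Endogeneity of Narrow Spatial Kernels

**Theorem 3 (The $1/d$ law).** *Assume A1–A3, $d\ge2$ and $T+\Delta h^{-d}=o(\rho_h)$. The following limits hold in probability.*

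*(i) If $a(x)=a_0(x)I$ and $K$ is radial, then, with $b_\infty$ as in (2),*
$$\hat c\longrightarrow\Bigl(\int ff^\top\frac{\pi}{a_0}\Bigr)^{-1}\int f\,b_\infty^\top\frac{\pi}{a_0}.$$
*In particular, if the diffusion is reversible and $b=c^{*\top}f$, then $\hat c\to c^*/d$.*

*(ii) If $a$ is constant and the library spans $x_1,\dots,x_d$, then for every kernel $K$,*
$$\int x\cdot a^{-1}\hat b\;\pi\,dx\longrightarrow-\frac12,\qquad\text{whereas}\qquad\int x\cdot a^{-1}b\;\pi\,dx=-\frac d2.$$

*(iii) If the library spans the entries of $a$, the diffusion estimator is consistent.*

The second identity in (ii) is equipartition: each degree of freedom contributes $-1/2$. The fitted drift accounts for only one of them, whatever the system, the lattice or the kernel shape.

### 3.4 The Exact Range of Consistency

**Theorem 4 (Consistency criterion).** *Assume A1–A3 and $b=c^{*\top}f$. If*
$$\frac{T+\Delta h^{-d}}{\rho_h}\longrightarrow\infty, \tag{3}$$
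*then $\hat c\to c^*$ in probability. Conversely, suppose that $a$ is constant, $K$ is a centred Gaussian density of any covariance, and the library spans $x_1,\dots,x_d$. Then $\hat c\to c^*$ in probability only if (3) holds.*

For $d=1$, condition (3) always holds. For $d\ge3$ it fails in the band
$$\sqrt\Delta\lesssim h\lesssim T^{-1/(d-2)}.$$
The error is therefore not monotone in $h$. Sampling faster widens the band.

## 4. Algorithm

The repair uses the running sums that already build the design matrix.

**Algorithm 1 (Causal kernel regression).**

1. Set $A_j(0)=0$ for all $j$.
2. For $n=0,\dots,N-1$, compute
$$A_j(n+1)=A_j(n)+\Delta K_j(X_n)f(X_n),\qquad I_n=\tfrac12\sum_jK_j(X_n)\bigl(A_j(n)+A_j(n+1)\bigr).$$
3. Return
$$\check c=\Bigl(\Delta\sum_nI_nf(X_n)^\top\Bigr)^{-1}\sum_nI_n(X_{n+1}-X_n)^\top.$$

With several trajectories, both sums in step 3 also run over trajectories. The algorithm needs one pass and no additional kernel evaluations.

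**Theorem 5 (Parametric rate at every bandwidth).** *Assume A1–A3 and $b_\Delta=b=c^{*\top}f$. Then $\check c-c^*=O_{\mathbb P}\bigl((RT)^{-1/2}\bigr)$, with no condition linking $T$, $h$, $\Delta$ and $R$.*

## 5. Dynamical Systems Applications

### 5.1 Spectral Gaps and Barrier Heights

Take $a=\sigma^2I$, radial kernels and a library spanning the functions involved, in the regime of Theorem 3.

For $b=-\theta x+\Omega x$ with $\theta>0$ and $\Omega$ antisymmetric, we have $u=-\theta x$ and $v=\Omega x$. The fitted spectral gap tends to $\theta/d$, and each rotation frequency is multiplied by $1-1/d$.

For $d$ independent double wells, the fitted potential is the true one divided by $d$, while the noise level is recovered correctly. The exponent in Kramers' escape time is therefore divided by $d$.

### 5.2 Ornstein–Uhlenbeck Process: The Bias at Finite Bandwidth

An exact calculation shows that the effect is present at ordinary parameter values.

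**Proposition 1.** *Let $X$ be the stationary Euler chain for $dX=-\theta X\,dt+\sigma\,dW$ in $\mathbb R^d$, with scalar $\sigma$ and $r=1-\theta\Delta\in(0,1)$. Use the library $x_1,\dots,x_d$ and the standard Gaussian kernel, with the sum over centres replaced by an integral. Put*
$$\varsigma^2=\frac{\sigma^2}{\theta(1+r)},\qquad z_j=\frac{h^2}{h^2+\varsigma^2(1-r^j)},$$
$$U=\sum_{j=1}^{N-1}(N-j)z_j^{d/2}(1-z_j),\qquad V=\sum_{j=1}^{N-1}(N-j)r^jz_j^{d/2}(1+z_j).$$
*As $R\to\infty$ with $N,h,\Delta$ fixed, almost surely*
$$\hat c\longrightarrow-\theta\Bigl(1-\frac{1+r}{2r}\,\frac{V}{N+U+V}\Bigr)I.$$

At the parameter values of [1], namely $\theta=1$, $\sigma=0.7$, $\Delta=0.002$, $T=100$ and $h=0.22$, the formula gives the following.

| Dimension $d$ | 1 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Fraction of drift recovered | 0.95 | 0.93 | 0.82 | 0.59 | 0.32 |

## 6. Discussion and Future Directions

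**Limitations.** The results concern unpenalised least squares on data following A3, without observation noise. They do not cover sparse selection, exact samples of the continuous diffusion, or the adaptive smoother of [2]. For $d=2$, the asymptotic bias requires a bandwidth exponentially small in $T$. The effect matters most in higher dimension, as the table shows.

**Future work.** Limit distributions for $\hat c$ and $\check c$ under shrinking bandwidths remain to be found. The behaviour of the diffusion estimator at $\Delta\asymp h^2$ is also not determined here.

## 7. Conclusion

Spatial kernels escape endogeneity when pairs of distinct observations from a single visit carry negligible weight. When those pairs dominate, the isotropic regression learns $u/d+(1-1/d)v$ in place of $u+v$. Changing the kernel shape does not restore consistency, but ordering the kernel sums in time does.

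## Appendix A. Theoretical Properties

**Provenance of the arguments.** We use Gordin's martingale decomposition [10], solving the Poisson equation approximately at each frequency by a parametrix iteration. Both devices are standard. We also use Echeverría's theorem [11, Theorem 4.9.17]: for the generator $\mathcal L$ of (1), a probability measure annihilating $\mathcal L\phi$ for all $\phi\in C_c^\infty$ is invariant. The work specific to this problem is the covariance calculation in Lemma 2 and the fluctuation bound in Lemma 3.

### A.1 Notation and Ergodic Averages

We may assume $h,\Delta\le1/2$ and $T\ge1$. Put $\varepsilon=\sqrt\Delta$, $e_\xi(x)=e^{i\xi\cdot x}$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, $L=d+1$, and
$$\ell_\xi=\langle\xi\rangle^{-1}+\varepsilon,\qquad \mu_\xi=\ell_\xi+\sqrt T\,\langle\xi\rangle^{-L},\qquad W(\xi)=\langle h\xi\rangle^{-d-1}.$$
Polar coordinates give $\int W\langle\xi\rangle^{-2}\le C\rho_h$. Splitting according to whether $|\xi+\theta|\ge|\xi|$ then gives
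$$\sup_\theta\int W(\xi)\,\mu_{\xi+\theta}^2\,d\xi\le CS. \tag{4}$$

Let $\mathcal F_n$ be the natural filtration and $y_n=(X_{n+1}-X_n)/\varepsilon$. Given $\mathcal F_n$, with $X_n=x$, the vector $y_n$ has density $\varphi_x(y-\varepsilon b_\Delta(x))$, where $\varphi_x$ is the $\mathcal N(0,a(x))$ density. For a function $p(x,y)$ define
$$\mathcal Ep(x)=\int p(x,y)\,\varphi_x(y-\varepsilon b_\Delta(x))\,dy.$$
Call $p$ *centred* if $\mathcal Ep=0$. The noise $\eta=y-\varepsilon b_\Delta(x)$ is centred.

We write $p=\mathcal O(t)$ if $p$ and each of its $x$-derivatives are bounded by $Ct(1+|x|+|y|)^m$. Here $C$ and $m$ may depend on the derivative, but not on $T,h,\Delta$ or any frequency. This notation is compatible with products, $x$-derivatives and $\mathcal E$.

For $g=g(x)$ and centred $p$, define
$$F_\xi[g](n)=\Delta\sum_{i<n}e_\xi(X_i)g(X_i),\qquad M_\xi[p](n)=\varepsilon\sum_{i<n}e_\xi(X_i)p(X_i,y_i).$$
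We omit $n$ when $n=N$. If $g,p=\mathcal O(t)$, then A3 and Burkholder's inequality give, for $n\le N$,
$$\|F_\xi[g](n)\|_4\le CtT,\qquad \|M_\xi[p](n)\|_4\le Ct\sqrt T. \tag{5}$$

**Lemma 1.** *If $g=\mathcal O(1)$, then $T^{-1}F_0[g]-\int g\pi\to0$ in $L^2$.*

*Proof.* The empirical measures $\varpi=N^{-1}\sum_{n<N}\delta_{X_n}$ have bounded expected moments, so their laws are tight. For $\phi\in C_c^\infty$, Taylor-expand $\phi(X_{n+1})-\phi(X_n)$ and sum over $n$. Since $b_\Delta\to b$ locally uniformly,
$$\|\varpi(\mathcal L\phi)\|_2\le C(T^{-1/2}+\varepsilon)+o(1).$$
Apply this to a countable dense family of $\phi$. Echeverría's theorem and A2 show that every limit in law of $\varpi$ equals $\pi$ almost surely. The functions $g$ are locally equi-Lipschitz with uniform polynomial growth, so the moment bounds give the claim. ∎

### A.2 The Poisson Equation at One Frequency

**Lemma 2.** *Let $g=g(x)=\mathcal O(1)$ and $\xi\in\mathbb R^d$. There are functions $q(x)=\mathcal O(\ell_\xi^2)$ and $r(x)=\mathcal O(\langle\xi\rangle^{-2L})$, and a centred $p=\mathcal O(\ell_\xi)$, such that $\psi=e_\xi q$ satisfies*
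$$\psi(X_{n+1})-\mathbb E[\psi(X_{n+1})\mid\mathcal F_n]=\varepsilon e_\xi(X_n)p(X_n,y_n), \tag{6}$$
$$F_\xi[g](n)=\psi(X_0)-\psi(X_n)+M_\xi[p](n)+F_\xi[r](n). \tag{7}$$
*In particular, $\|F_\xi[g]\|_2\le C\sqrt T\mu_\xi$.*

*For $|\xi|<1$ we have $p=0$. For $|\xi|\ge1$, if $g,g'$ are real and $p'$ is the function associated with $g'$, then*
$$\mathcal E(\bar pp')=(\Delta+2\gamma e^{-s})gg'+\mathcal O(\ell_\xi^3), \tag{8}$$
$$\mathcal E(p\eta)=i\gamma e^{-s}g\,a\xi+\chi+\mathcal O(\ell_\xi^3),\qquad \chi=(e^{-s}I-\Gamma)a\nabla(\gamma g)-\gamma g\,\Gamma b_\Delta. \tag{9}$$

*Proof.* For $|\xi|<1$ take $q=p=0$ and $r=g$. Now let $|\xi|\ge1$ and write $\ell=\ell_\xi$.

*Step 1: One transition.* The transition operator maps $e_\xi g$ to $e_\xi P_\xi g$, where
$$P_\xi g(x)=\int e^{i\varepsilon\xi\cdot y}J(\varepsilon,x,y)\,dy,\qquad J(t,x,y)=g(x+ty)\,\varphi_x(y-tb_\Delta(x)).$$
At $t=0$ we have $J=g\varphi_x$ and $\partial_tJ=y\cdot(\nabla g+ga^{-1}b_\Delta)\varphi_x$. Every $(x,y)$-derivative of $\partial_t^2J$ has $L^1(dy)$ norm polynomially bounded in $x$, uniformly for $0\le t\le1$. Taylor's formula in $t$ and integration by parts in $y$ therefore give, for every $m$,
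$$P_\xi g=e^{-s}(g+i\Delta Dg)+\mathcal O(\Delta\langle\varepsilon\xi\rangle^{-m}),\qquad Dg=\xi\cdot(a\nabla g+b_\Delta g). \tag{10}$$

*Step 2: Iteration.* Ellipticity gives, for every $m$,
$$\gamma=\mathcal O(\ell^2),\qquad e^{-s}=\mathcal O(\langle\varepsilon\xi\rangle^{-m}),\qquad \ell^2\le C\langle\varepsilon\xi\rangle^2|\xi|^{-2}. \tag{11}$$
Define $\mathcal Rg=\Delta^{-1}(P_\xi-e^{-s})(\gamma g)$. By (10) and (11),
$$\mathcal Rg=ie^{-s}D(\gamma g)+\mathcal O(|\xi|^{-2})=\mathcal O(|\xi|^{-1}).$$
Also $(I-P_\xi)(\gamma g)=\Delta(g-\mathcal Rg)$. Set
$$q=\gamma\sum_{j<2L}\mathcal R^jg,\qquad r=\mathcal R^{2L}g,\qquad p=\varepsilon^{-1}\bigl(e^{i\varepsilon\xi\cdot y}q(x+\varepsilon y)-P_\xi q(x)\bigr).$$
Then $(I-P_\xi)q=\Delta(g-r)$. This gives (6), (7) and the bounds on $q$ and $r$.

Next,
$$\frac{q(x+\varepsilon y)-q(x)}\varepsilon=\mathcal O(\ell^2),\qquad \frac{e^{i\varepsilon\xi\cdot y}-1}\varepsilon=\mathcal O(\ell^{-1}),\qquad q-\gamma g=\mathcal O(\ell^3).$$
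Since $p$ is centred, it follows that
$$p=\gamma g\,\varepsilon^{-1}\bigl(e^{i\varepsilon\xi\cdot y}-\mathcal Ee^{i\varepsilon\xi\cdot y}\bigr)+\mathcal O(\ell^2)=\mathcal O(\ell).$$

*Step 3: Covariances.* The conditional variance of $e^{i\varepsilon\xi\cdot y}$ is $1-e^{-2s}$. The identity $\gamma^2(1-e^{-2s})/\Delta=\Delta+2\gamma e^{-s}$ then gives (8).

Gaussian integration by parts gives
$$\mathcal E(p\eta)=a\,\mathcal E\nabla_yp=i\,a\xi\,P_\xi q+aP_\xi\nabla q.$$
By (10), $P_\xi\nabla q=e^{-s}\nabla(\gamma g)+\mathcal O(\ell^3)$. Moreover,
$$P_\xi q=q-\Delta g+\Delta r=\gamma e^{-s}g+i\gamma e^{-s}D(\gamma g)+\mathcal O(\ell^2|\xi|^{-2}).$$
Substitution gives (9). ∎

### A.3 Fluctuations of the Double Sums

**Lemma 3.** *Let $p_\xi,p'_\xi=\mathcal O(1)$ be centred, and let $|m(\xi)|\le W(\xi)\ell_\xi$. Uniformly in $\omega,\omega'\in\mathbb R^d$, the variable*
$$Z=\varepsilon\sum_{n<N}\int m(\xi)\,\overline{M_{\xi+\omega}[p_\xi](n)}\;e_{\xi+\omega'}(X_n)\,p'_\xi(X_n,y_n)\,d\xi$$
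*satisfies $\|Z\|_2\le C\sqrt T\,S$.*

*Proof.* For an adapted sequence $U_n$ with $U_0=0$, and for $g=\mathcal O(1)$, put
$$\Sigma_\theta(U,g)=\Delta\sum_{n<N}\mathbb E\bigl[U_n\,e_\theta(X_n)g(X_n)\bigr].$$
Let $\psi,r,p''$ be given by Lemma 2 for $g$ at frequency $\theta$. Summation by parts in (7) gives
$$\Sigma_\theta(U,g)=-\mathbb E[U_N\psi(X_N)]+\sum_{n<N}\mathbb E[(U_{n+1}-U_n)\psi(X_{n+1})]+\Sigma_\theta(U,r). \tag{12}$$

*Step 1: One martingale.* Take $U=\overline{M_\theta[p]}$ with centred $p=\mathcal O(1)$. By (5), the first and last terms in (12) are $O(\sqrt T\ell_\theta^2)$ and $O(T^{3/2}\langle\theta\rangle^{-2L})$. By (6), the middle term is $\Delta\sum_n\mathbb E[(\bar pp'')(X_n,y_n)]=O(T\ell_\theta)$. Hence
$$\bigl|\Sigma_\theta(\overline{M_\theta[p]},g)\bigr|\le CT\mu_\theta. \tag{13}$$

*Step 2: Two martingales.* Take $U=\overline{M_\xi[p]}\,M_{\xi'}[p']$ and $\theta=\xi-\xi'$, with centred $p,p'=\mathcal O(1)$. The first and last terms in (12) are $O(T\ell_\theta^2)$ and $O(T^2\langle\theta\rangle^{-2L})$. Both are $O(T\mu_\theta^2)$.

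Expand $U_{n+1}-U_n$ by the product rule. The product of the two increments contributes $O(T\ell_\theta^2)$. By (6) and $\xi'+\theta=\xi$, the term containing only the increment of $M_{\xi'}[p']$ contributes exactly
$$\Sigma_\xi\bigl(\overline{M_\xi[p]},\,\mathcal E(p'p'')\bigr).$$
This is $O(T\mu_\xi\ell_\theta)$ by (13). The remaining term is the conjugate of an expression of the same form at frequency $\xi'$. Thus
$$\bigl|\Sigma_{\xi-\xi'}(\overline{M_\xi[p]}M_{\xi'}[p'],g)\bigr|\le CT\mu_{\xi-\xi'}\bigl(\mu_{\xi-\xi'}+\mu_\xi+\mu_{\xi'}\bigr). \tag{14}$$

*Step 3: Integration.* The summands of $Z$ are martingale differences. Apply (14) with $g=\mathcal E(p'_\xi\overline{p'_{\xi'}})$ to obtain
$$\mathbb E|Z|^2\le CT\iint W(\xi)W(\xi')\,\ell_\xi\ell_{\xi'}\,\mu_{\xi-\xi'}\bigl(\mu_{\xi-\xi'}+\mu_{\xi+\omega}+\mu_{\xi'+\omega}\bigr)\,d\xi\,d\xi'.$$
For the first summand use $2\ell_\xi\ell_{\xi'}\le\mu_\xi^2+\mu_{\xi'}^2$ and apply (4) twice. For the second, integrate first in $\xi'$ and then in $\xi$, each time using Cauchy–Schwarz and (4). The third is symmetric. Each is at most $CS^2$. ∎

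We next express the regression in Fourier variables. Let $\Lambda^*=\{\nu:e^{i\nu\cdot j}=1\text{ for all }j\in\Lambda\}$. Poisson summation and Plancherel's identity give
$$\frac{|\Lambda|}{h^d}\sum_jK_j(x)K_j(x')=\sum_{\nu\in\Lambda^*}\int w_\nu(\xi)\,\overline{e_\xi(x)}\,e_{\xi+\nu/h}(x')\,d\xi, \tag{15}$$
where $w_\nu(\xi)=\overline{\widehat K(h\xi)}\,\widehat K(h\xi+\nu)$. The function $w_0=w$ is even, and
$$|w_\nu(\xi)|\le C\langle\nu\rangle^{-d-1}\langle h\xi\rangle^{-1}W(\xi). \tag{16}$$
For families indexed by frequency, write
$$\mathcal B(U,V)=\sum_\nu\int w_\nu(\xi)\,\overline{U_\xi}\,V_{\xi+\nu/h}\,d\xi.$$
Since $X_{n+1}-X_n=\Delta b_\Delta(X_n)+\varepsilon\eta(X_n,y_n)$, we have, entry by entry,
$$TG=\mathcal B(F[f],F[f^\top]),\qquad TY=\mathcal B(F[f],F[b_\Delta^\top])+\mathcal B(F[f],M[\eta^\top]). \tag{17}$$

**Lemma 4.** *Let $p_\xi=\mathcal O(\ell_\xi)$ and $p'_\xi=\mathcal O(1)$ be centred. Then, in $L^1$,*
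$$\mathcal B(M[p],M[p'])=F_0\Bigl[\int w(\xi)\,\mathcal E(\bar p_\xi p'_\xi)\,d\xi\Bigr]+o(TS).$$

*Proof.* Expand each product as a double sum over times. The two off-diagonal parts have the form in Lemma 3, one of them after conjugation. By (16), their total is $O(\sqrt TS)$.

For each $\nu$, the diagonal part is
$$F_{\nu/h}[\mathcal E\kappa_\nu]+\varepsilon M_{\nu/h}[\kappa_\nu-\mathcal E\kappa_\nu],\qquad \kappa_\nu=\int w_\nu(\xi)\,\bar p_\xi\,p'_{\xi+\nu/h}\,d\xi.$$
Because $h+\varepsilon\le\langle h\xi\rangle\ell_\xi$, the bounds (4) and (16) give
$$\kappa_\nu=\mathcal O\bigl(\langle\nu\rangle^{-d-1}S/(h+\varepsilon)\bigr).$$
By (5), the martingale terms sum to $O(\sqrt TS)$.

For $\nu\ne0$ we have $\mu_{\nu/h}\le C(h+\varepsilon+\sqrt Th^L)$. By Lemma 2, the terms $F_{\nu/h}[\mathcal E\kappa_\nu]$ with $\nu\ne0$ sum to $O(\sqrt TS+Th^dS)$. Only the stated term remains. ∎

### A.4 Proof of Theorem 2

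Averaging independent copies does not increase $L^1$ errors, so take $R=1$. Let $g$ be a component of $f$, and $g'$ a component of $f$ or $b_\Delta$. Insert (7) into (17), using primes for the functions associated with $g'$.

*Step 1: Negligible terms.* The boundary term in (7) has $L^2$ norm $O(\ell_\xi^2)$. By (4), (5) and (16), the products containing a boundary term contribute $O(\sqrt TS)$. The products of a remainder $F[r]$ or $F[r']$ with a martingale contribute $O(T^{3/2})$. Both are $o(TS)$.

*Step 2: Two remainders.* The integrand of $T^{-2}\mathcal B(F[r],F[r'])$ has $L^1(\mathbb P)$ norm at most
$$C\langle\nu\rangle^{-d-1}\langle\xi\rangle^{-2L}\langle\xi+\nu/h\rangle^{-2L}.$$
The terms with $\nu\ne0$ vanish by dominated convergence. For fixed $\xi$, (7) and Lemma 1 give $T^{-1}F_\xi[r]-\int e_\xi g\pi\to0$ in $L^2$, and likewise for $r'$. Since $\int K=1$, dominated convergence and Plancherel's identity yield
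$$\mathcal B(F[r],F[r'])=T^2\int gg'\pi^2+o(T^2).$$

*Step 3: Two martingales.* For every $t\ge1$, (4) gives $\int w\ell_\xi^3\le Ct^d+C(t^{-1}+\varepsilon)S$. Hence $\int w\ell_\xi^3=o(S)$.

Apply Lemma 4, then (8) or (9), and then Lemma 1 to the resulting function divided by $S$. The first term of (9) is odd in $\xi$ and integrates to zero. We obtain
$$\mathcal B(M[p],M[p'])=T\int gg'(\delta+\alpha)\pi+o(TS),$$
$$\mathcal B(M[p],M[\eta])=T\int[\chi]\,\pi+o(TS).$$
Replacing $b_\Delta$ by $b$ in these integrals, and in that of Step 2, costs $o(TS)$ by dominated convergence.

*Step 4: The bias.* Integrate the first term of $\chi$ by parts in $x$, as A1 and A2 permit. Since $\nabla\cdot(a\pi)=2\pi u$,
$$\int\chi_i\,\pi=\int g\gamma\Bigl\{\bigl(2(\Gamma-e^{-s}I)u-\Gamma b\bigr)_i+\sum_{j,l}a_{lj}\partial_j(\Gamma-e^{-s}I)_{il}\Bigr\}\pi.$$
Using $2u-b=u-v$ and integrating in $\xi$ gives
$$\int[\chi]\,\pi=\int g\,\{-\alpha u+H(u-v)+\beta\}\,\pi.$$
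This proves both expansions.

*Step 5: Bounds.* By (11), the integrands defining $\alpha,H,\beta$ are $\mathcal O(|\xi|^{-2})$. These functions are therefore $\mathcal O(\rho_h)$. Also $\delta\le C\Delta h^{-d}$, which gives the upper bound on $G$.

For the lower bound, note that $\delta+\alpha\ge[\gamma]$, that $\gamma\ge\max\{\Delta,2/(\xi\cdot a\xi)\}$, and that $w\ge c$ for $|\xi|\le c/h$. Thus $T\pi+\delta+\alpha\ge cS$ on any fixed ball. Choose a ball on which the library is linearly independent. ∎

## Appendix B. Narrow-Kernel Bias: Full Analysis

We use one identity repeatedly. If $a$ is constant, integration by parts gives $\int ux^\top\pi=-a/2$. The matrix $\int vx^\top\pi$ is antisymmetric, because $\nabla\cdot(\pi v)=0$. Consequently, for any constant matrix $Q$ with $a^{-1}Q$ symmetric,
$$\int x\cdot a^{-1}Qu\;\pi=-\tfrac12\operatorname{tr}Q,\qquad \int x\cdot a^{-1}Qv\;\pi=0. \tag{18}$$

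### B.1 Proof of Theorem 3

Here $S\sim\rho_h\asymp[|\xi|^{-2}]$ and $T+\delta=o(S)$. Let $\Pi=a\xi\xi^\top/(\xi\cdot a\xi)$. This is a rank-one projection, uniformly bounded in cases (i) and (ii). The functions
$$\frac1{e^s-1}-\frac1s,\qquad \frac{se^s}{(e^s-1)^2}-\frac1s$$
are bounded on $(0,\infty)$. Hence, in those two cases,
$$\alpha=\Bigl[\frac4{\xi\cdot a\xi}\Bigr]+O(\delta),\qquad H=\Bigl[\frac{4\Pi}{\xi\cdot a\xi}\Bigr]+O(\delta). \tag{19}$$

*(i)* Now $\Pi=\xi\xi^\top/|\xi|^2$ does not depend on $x$, and its spherical average is $I/d$. We have $\Gamma=2\Pi s/(e^s-1)$ and $\nabla s=s\nabla\log a_0$. The integrand of $\beta$ is therefore at most $C\Delta|\nabla a_0|$, so $|\beta|\le C\delta|\nabla a_0|$. Theorem 2 and (19) give
$$\frac G{[4|\xi|^{-2}]}\to\int ff^\top\frac\pi{a_0},\qquad \frac Y{[4|\xi|^{-2}]}\to\int f\Bigl(b-u+\frac{u-v}d\Bigr)^\top\frac\pi{a_0}.$$
The field in parentheses is $b_\infty$.

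*(ii)* Put $Q=[\Pi/(\xi\cdot a\xi)]\big/[1/(\xi\cdot a\xi)]$. This matrix is bounded, $a^{-1}Q$ is symmetric, and $\operatorname{tr}Q=1$. By Theorem 2, $\hat c=O_{\mathbb P}(1)$. Dividing $G\hat c=Y$ by $\alpha$ and using (19) gives
$$\int f\,\hat b^\top\pi=\int f\,\bigl(v+Q(u-v)\bigr)^\top\pi+o_{\mathbb P}(1).$$
Since the library spans the coordinates, the same relation holds with $x$ in place of $f$. Both assertions now follow from (18), applied to $I$ and $Q$.

*(iii)* The outer square of an increment is $\Delta a+\Delta^2b_\Delta b_\Delta^\top+\Delta p$, where $p=yy^\top-\mathcal E(yy^\top)=\mathcal O(1)$ is centred. The regression fits the first term exactly. By Lemma 2 and (4), the second changes the normalised right-hand side by $O(\Delta S)$. The third changes it by $T^{-1}\varepsilon\mathcal B(F[f],M[p])$, whose $L^1$ norm is at most
$$C\varepsilon\int W\mu_\xi\,d\xi\le C(\Delta h^{-d}S)^{1/2}=o(S).$$
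The lower bound on $G$ completes the proof. ∎

### B.2 Proof of Theorem 4

Theorem 2 gives
$$G(\hat c-c^*)=\int f\,\{-\alpha u+H(u-v)+\beta\}^\top\pi+o_{\mathbb P}(S). \tag{20}$$
The integral is $O(\rho_h)$. Under (3) this is $o(S)$, which proves sufficiency.

For necessity, suppose that (3) fails. Then $d\ge2$, and $S\asymp\rho_h$ along a subsequence. On it, $\varepsilon\le Ch$ if $d\ge3$, and $\varepsilon\le Ch\sqrt{\log(1/h)}$ if $d=2$. In either case,
$$\alpha\ge c\int_{1\le|\xi|\le c/(h+\varepsilon)}|\xi|^{-2}\,d\xi\ge c'\rho_h.$$

Let $\Phi=2\gamma e^{-s}$. Differentiation gives $\operatorname{tr}(\gamma\Gamma)=-\frac12\xi\cdot\nabla_\xi\Phi$. For a Gaussian kernel, $\xi\cdot\nabla w\le0$. Integration by parts on $\{|\xi|\ge1\}$ therefore yields
$$\operatorname{tr}H=\frac d2\alpha+\frac12\int_{|\xi|\ge1}\Phi\;\xi\cdot\nabla w\,d\xi+O(1)\le\frac d2\alpha+O(1).$$
Here $\beta=0$ and $a^{-1}H$ is symmetric. By (18),
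$$\int x\cdot a^{-1}\{-\alpha u+H(u-v)\}\,\pi=\frac{d\alpha-\operatorname{tr}H}2\ge\frac{d\alpha}4-O(1)\ge cS.$$
The left side is a fixed linear functional of the integral in (20). Since $\|G\|\le CS$ with probability tending to one, $\hat c$ stays a positive distance from $c^*$ along the subsequence, with probability tending to one. ∎

### B.3 Proof of Theorem 5

*Step 1: The matrix.* We have
$$\Delta\sum_nI_nf(X_n)^\top=\frac12\sum_{j,n}\bigl(A_j(n+1)+A_j(n)\bigr)\bigl(A_j(n+1)-A_j(n)\bigr)^\top.$$
Its symmetric part telescopes to $\frac12\sum_jA_jA_j^\top$. Multiply by $|\Lambda|h^{-d}$ and sum over trajectories. By Theorem 2, the inverse of the resulting matrix has norm $O_{\mathbb P}\bigl((RTS)^{-1}\bigr)$.

*Step 2: The noise.* The error $\check c-c^*$ is this inverse applied to the sum, over trajectories, of
$$\varepsilon|\Lambda|h^{-d}\sum_nI_n\,\eta(X_n,y_n)^\top. \tag{21}$$
Since $I_n$ is $\mathcal F_n$-measurable, (21) is a sum of martingale differences. By (15),
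$$\frac{|\Lambda|}{h^d}I_n=\sum_\nu\int w_\nu(\xi)\,\overline{F_\xi[f](n)}\,e_{\xi+\nu/h}(X_n)\,d\xi+\frac{|\Lambda|\Delta}{2h^d}f(X_n)\sum_jK_j(X_n)^2.$$
Insert (7). By (4), (5) and (16), the boundary terms, the remainder terms and the last displayed term all have $L^4$ norm $O(S)$. They contribute $O(\sqrt TS)$ to the $L^2$ norm of (21). Lemma 3 gives the same bound for the martingale term.

The trajectories are independent and (21) has mean zero, so the total noise is $O_{\mathbb P}(\sqrt{RT}\,S)$. Combining this with Step 1 proves the theorem. ∎

### B.4 Proof of Proposition 1

Integrating over centres gives, up to a constant, the pair weight $\kappa=\exp(-|X_n-X_{n'}|^2/4h^2)$. By the strong law, the limit is obtained by taking expectations in the normal equations. Rotational symmetry makes both expected matrices scalar, so we consider the first coordinate.

Let $j=n-n'\ge1$. The vectors $X_n+X_{n'}$ and $X_n-X_{n'}$ are independent Gaussians, with coordinate variances $2\varsigma^2(1\pm r^j)$. The weight $\kappa$ has mean $z_j^{d/2}$, and tilting by it multiplies the second variance by $z_j$. Therefore
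$$\mathbb E[\kappa X_n^1X_{n'}^1]=\tfrac12\varsigma^2z_j^{d/2}\bigl\{(1-z_j)+r^j(1+z_j)\bigr\}.$$
Summing over all ordered pairs, including $n=n'$, shows that the expected Gram entry is $\Delta^2\varsigma^2(N+U+V)$.

The innovation $\zeta_{n'}$ contributes to the expected noise only when $n>n'$. Gaussian integration by parts gives
$$\mathbb E[\kappa X_n^1\,\sigma\varepsilon\zeta_{n'}^1]=\sigma^2\Delta\,r^{j-1}\,\mathbb E\Bigl[\kappa\Bigl(1-\frac{X_n^1(X_n^1-X_{n'}^1)}{2h^2}\Bigr)\Bigr]=\tfrac12\sigma^2\Delta\,r^{j-1}z_j^{d/2}(1+z_j).$$
The expected noise entry is thus $\Delta^2\sigma^2V/(2r)$. Divide by the Gram entry, use $\sigma^2/\varsigma^2=\theta(1+r)$, and add the true coefficient $-\theta$. ∎
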